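\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Sy}{\mathrm{S}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\mean}[2]{\left\langle #1\right\rangle_{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Limits of $\varepsilon$-Optimal Control for Discrete-Time Systems under Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\varepsilon$-norm is an ellipsoidal upper bound on the peak-to-peak gain that can be minimized by means of Riccati equations. This paper determines how much can be lost by minimizing the bound in place of the gain. For discrete-time systems with one input or one output, order at most $n$ and spectral radius at most $r$, we prove that the worst ratio of the two is $(1+o(1))\kappa$ as $r\to1$, uniformly in $n\ge2$. Here $\kappa^2=\frac{\tau}{4}\coth\frac{\ln(1+\tau)}{4n}$ and $\tau=\frac{1+r}{1-r}$. Our main result is that synthesis can lose this entire factor. For every $n\ge3$ we construct stable plants on which the $\varepsilon$-optimal state feedback, observer and output feedback have a true gain at least $(1-o(1))\kappa$ times that obtained with no feedback. A worst-case loss of order $\kappa$ persists for all $r\in[0,1)$, even if the $\varepsilon$-norm is minimized only within a fixed factor.
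\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a disturbance is known only to be bounded, the natural measure of its effect is the peak-to-peak gain. Minimizing this gain directly is the subject of $\ell_1$-optimal control \cite{dahleh}, whose solutions may have arbitrarily high order even for first-order plants \cite{meyer}. For this reason one often minimizes an upper bound.

The invariant ellipsoids method supplies such a bound. It goes back to \cite{boyd,abedor} and was developed for state feedback, output feedback and filtering in \cite{nazin,topunov,khlebnikov}. Peregudin and Furtat \cite{peregudin} expressed the bound as the $\varepsilon$-norm. Dogadin, Peregudin and Shirokih \cite{source} minimized this norm in all three discrete-time problems, using Riccati equations with one scalar parameter. A globally certified search over that parameter was given recently in \cite{dinh}.

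These designs cannot be improved in the $\varepsilon$-norm. We ask how far they can be improved in the gain that the norm stands for. It has been known since the work of Venkatesh and Dahleh \cite{venkatesh} that the ellipsoidal bound can be a poor estimate of the gain. However, we are not aware of matching upper and lower bounds on the discrepancy, either for a given system or for the resulting controller. The second question does not reduce to the first, since a controller with a loose certificate may still perform well.

We answer both questions in terms of the order $n$ and a bound $r\in[0,1)$ on the spectral radius. Put
\begin{equation}
\tau\doteq\frac{1+r}{1-r},\quad \Lambda\doteq\ln(1+\tau),\quad
\kappa^2(n,r)\doteq\frac{\tau}{4}\coth\frac{\Lambda}{4n}.
\label{kappa}
\end{equation}
The contributions are the following:
\begin{itemize}
\item For systems with one input or one output, the worst ratio of the $\varepsilon$-norm to the peak-to-peak gain is $(1+o(1))\kappa(n,r)$ as $r\to1$, uniformly in $n\ge2$. For all $r$ it is within absolute constants of $\kappa(n,r)$.
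\item For $n\ge3$ and $r\to1$, each of the three optimal designs of \cite{source} can lose the same factor, with the same leading constant, in its true gain. The better design is to apply no feedback, and a constant disturbance exhibits the loss.
\item For $n\ge3$ and all $r$, there are plants on which a loss of order $\kappa(n,r)$ is shared by every linear time-invariant design whose $\varepsilon$-norm is within a fixed factor of the best one.
\end{itemize}

The proofs combine classical tools: majorization of a rational function by a Blaschke product \cite{walsh}, Hardy's inequality and the Jensen--Szeg\H{o} bound on weighted norms \cite{duren}, and non-stationary phase \cite{stein}.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\rho(A)$ for the spectral radius. For a power or Fourier series $f(\zeta)=\sum_k f_k\zeta^k$, put $\|f\|_1\doteq\sum_k|f_k|$. The mean over the circle $|\zeta|=e^{t/2}$ is
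\[
\mean{f}{t}\doteq\frac1{2\pi}\int_{-\pi}^{\pi}f\big(e^{t/2+i\theta}\big)\,d\theta .
\]
The parameters $\alpha\in(0,1)$ and $t>0$ are always related by $\alpha=e^{-t}$, so that $1-\alpha\le t$.

\section{The $\varepsilon$-norm and the Peak-to-Peak Gain}

Consider a stable system
\begin{equation*}
\Sy:\ \begin{cases}x_{k+1}=Ax_k+Bw_k,\\ z_k=Cx_k,\end{cases}
\end{equation*}
with real matrices. Let $g_k\doteq CA^kB$ and $G(\zeta)\doteq\sum_{k\ge0}g_k\zeta^k$. Define
\[
\|\Sy\|_{\pk}\doteq\sup_{|w_k|\le1}\Big|\sum_{k\ge0}g_kw_k\Big|,\qquad
\|\Sy\|_1\doteq\sum_{k\ge0}|g_k|.
\]
The first quantity is the peak-to-peak gain. It equals the second when the output is scalar.

Call $\alpha$ \emph{admissible} if $\rho^2(A)<\alpha<1$. For such $\alpha$, let $P_\alpha$ solve $\frac1\alpha AP_\alpha A^\top-P_\alpha+\frac1{1-\alpha}BB^\top=0$. The $\varepsilon(\alpha)$-norm of \cite{source} is given by $\|\Sy\|^2_{\varepsilon(\alpha)}\doteq\tr(CP_\alpha C^\top)$, that is,
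\begin{equation}
\|\Sy\|^2_{\varepsilon(\alpha)}=\frac{1}{1-\alpha}\sum_{k\ge0}\alpha^{-k}|g_k|^2=\frac{\mean{|G|^2}{t}}{1-\alpha}.
\label{eps}
\end{equation}
Its infimum over admissible $\alpha$ is the $\varepsilon$-norm $\|\Sy\|_\varepsilon$. The triangle and Cauchy--Schwarz inequalities give the following known fact.

\begin{theorem}[cf.\ \cite{abedor,peregudin,source}]
\label{thm-known}
Every stable system satisfies $\|\Sy\|_{\pk}\le\|\Sy\|_1\le\|\Sy\|_\varepsilon$.
\end{theorem}

To state a converse, let $\mathcal S(n,r)$ be the set of systems of order at most $n$ with $\rho(A)\le r$. Let $\ell$ be the smaller of the numbers of inputs and outputs, and put
\[
\mathcal N(\Sy)\doteq\min\big\{\|\Sy\|_1,\ \sqrt\ell\,\|\Sy\|_{\pk}\big\}.
\]
Then $\|\Sy\|_{\pk}\le\mathcal N(\Sy)$, with equality if $\ell=1$. The proofs of all remaining theorems are in the Appendix.

\begin{theorem}
\label{thm-upper}
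There is a function $c(r)\le\sqrt5$, with $c(r)\to1$ as $r\to1$, such that
\[
\|\Sy\|_\varepsilon\le c(r)\,\kappa(n,r)\,\mathcal N(\Sy)
\]
for all $n\ge1$, $r\in[0,1)$ and $\Sy\in\mathcal S(n,r)$.
\end{theorem}

The next theorem shows that this estimate is sharp.

\begin{theorem}
\label{thm-exact}
Let $\mathcal E_\ell(n,r)$ be the supremum of $\|\Sy\|_\varepsilon/\|\Sy\|_{\pk}$ over the systems in $\mathcal S(n,r)$ with $\ell$ inputs, $\ell$ outputs and $G\ne0$. For each fixed $\ell$,
\[
\mathcal E_\ell(n,r)=(1+o(1))\sqrt\ell\,\kappa(n,r)\quad\text{as } r\to1,
\]
uniformly in $n>\ell$. Moreover, there is an absolute constant $c_0>0$ such that $\mathcal E_1(n,r)\ge c_0\kappa(n,r)$ for all $n\ge2$ and $r\in[0,1)$.
\end{theorem}

\begin{remark}
For a controllable system with one output, the $\varepsilon$-norm is the best bound that any invariant ellipsoid centered at the origin can give \cite{abedor,nazin}. Thus the case $\ell=1$ of Theorem~\ref{thm-exact} describes the method itself, whichever ellipsoid is selected.
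\end{remark}

\section{Main Results}

We consider the three synthesis problems of \cite{source}. In the two control problems we allow linear time-invariant controllers of any finite order. This does not change the optimum. Indeed, by \eqref{eps}, the $\varepsilon(\alpha)$-norm is a multiple of the $\mathcal H_2$-norm of the loop whose state equation is divided by $\sqrt\alpha$. Hence, by LQG theory \cite[Ch.~6]{kwakernaak}, the Riccati controller of \cite{source} minimizes it among all controllers of the classes below for which $\alpha$ is admissible.

A design is \emph{$\varepsilon$-optimal} if it minimizes the $\varepsilon$-norm of the closed loop from $w$ to $z$. We denote such a loop by $\Sy^\star$, and the loop without feedback by $\Sy^0$. Suppose that a competing design for the same plant gives a loop $\Sy'\in\mathcal S(n,r)$, where the order includes the controller states. Theorems~\ref{thm-known} and~\ref{thm-upper} yield
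\begin{equation}
\|\Sy^\star\|_{\pk}\le\|\Sy^\star\|_\varepsilon\le\|\Sy'\|_\varepsilon\le c(r)\,\kappa(n,r)\,\mathcal N(\Sy').
\label{chain}
\end{equation}
We show that all three inequalities can be asymptotically tight at once.

\subsection{State-Feedback. Loss of the $\varepsilon$-Optimal Controller}

Consider a plant
\begin{equation*}
x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad z_k=Cx_k+Du_k,
\end{equation*}
with a causal controller from $x$ to $u$. Assume that $(A,B)$ is stabilizable, $(C,A)$ is observable, $C^\top D=0$ and $D^\top D\succ0$.

\begin{theorem}
\label{thm-K}
For every $\eta>0$ there is $r_0<1$ with the following property. For all $r\in(r_0,1)$ and $n\ge3$ there is a plant of order $n$, with $\rho(A)=r$ and scalar $u$ and $w$, for which an $\varepsilon$-optimal controller exists and every such controller satisfies
\begin{equation}
\|\Sy^\star\|_{\pk}\ge(1-\eta)\,\kappa(n,r),\quad\text{while}\quad \|\Sy^0\|_1\le1+\eta.
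\label{loss}
\end{equation}
\end{theorem}

Together with \eqref{chain}, this settles the problem for plants with a scalar disturbance. The largest factor by which a loop in $\mathcal S(n,r)$ can improve on the peak-to-peak gain of the $\varepsilon$-optimal controller is $(1+o(1))\kappa(n,r)$ as $r\to1$, uniformly in $n\ge3$.

The plant has the form
\begin{equation}
\begin{cases}
d_{k+1}=w_k,\\
\xi_{k+1}=(1-h)\xi_k+hw_k,\\
v_{k+1}=A_vv_k+B_v(\xi_k+u_k),\\
z_k=(d_k,\ \delta\xi_k,\ C_vv_k,\ Mu_k)^\top,
\end{cases}
\label{plant}
\end{equation}
where $d_k$ and $\xi_k$ are scalar, $h$ and $\delta$ are small, and $M$ is slightly less than $\kappa(n,r)$. The block $v$ has a small gain but a very late response. If that response is left alone, $\alpha$ must be close to one, and the output $d$ then makes the $\varepsilon$-norm about $\kappa$. Cancelling the response costs only $M$ in the $\varepsilon$-norm, so the optimal controller cancels it. That cost, however, is paid in full in the true gain.

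\subsection{Filtering. Loss of the $\varepsilon$-Optimal Observer}

Consider a plant $x_{k+1}=Ax_k+Bw_k$, $y_k=Cx_k+Dw_k$. Assume that $(C,A)$ is detectable, $(A,B)$ is controllable, $BD^\top=0$ and $DD^\top\succ0$. The observer with gain $L$ has the error system
\begin{equation*}
e_{k+1}=(A+LC)e_k+(B+LD)w_k,\qquad z_k=C_ze_k,
\end{equation*}
which we regard as the closed loop. Here $\Sy^0$ corresponds to $L=0$.

\begin{theorem}
\label{thm-L}
For every $\eta>0$ there is $r_0<1$ with the following property. For all $r\in(r_0,1)$ and $n\ge3$ there is a plant of order $n$, with $\rho(A)=r$ and scalar $y$ and $z$, for which an $\varepsilon$-optimal gain $L$ exists and every such gain satisfies \eqref{loss}.
\end{theorem}

Since $z$ is scalar, \eqref{chain} again gives a matching upper bound on the ratio of the peak-to-peak gains.

\subsection{Output-Feedback. Loss of the $\varepsilon$-Optimal Controller}

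Consider a plant
\begin{equation*}
\begin{cases}
x_{k+1}=Ax_k+B_1w_k+B_2u_k,\\
y_k=C_1x_k+D_1w_k,\\
z_k=C_2x_k+D_2u_k,
\end{cases}
\end{equation*}
with a strictly proper controller from $y$ to $u$, such as the observer-based one of \cite{source}. Assume that $(A,B_2,C_2,D_2)$ satisfies the state-feedback assumptions and that $(A,B_1,C_1,D_1)$ satisfies the filtering assumptions.

\begin{theorem}
\label{thm-KL}
For every $\eta>0$ there is $r_0<1$ with the following property. For all $r\in(r_0,1)$ and $n\ge3$ there is a plant of order $n$, with $\rho(A)=r$, for which an $\varepsilon$-optimal output-feedback controller exists and every such controller satisfies \eqref{loss}.
\end{theorem}

Here both $w$ and $z$ are vectors. The lower bound still applies to the ratio of the peak-to-peak gains, because $\|\Sy^0\|_{\pk}\le\|\Sy^0\|_1$. The matching upper bound \eqref{chain} measures the competitor by $\mathcal N$.

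\subsection{Approximately Optimal Designs}

The order of the loss does not depend on exact minimization, nor on $r$ being close to one.

\begin{theorem}
\label{thm-approx}
For every $\Gamma\ge1$ there is $c_\Gamma>0$ with the following property. For all $n\ge3$ and $r\in[0,1)$, each of the three problems has a plant of order $n$ with $\rho(A)\le r$ and $\|\Sy^0\|_1\le3$ on which
\[
\|\Sy\|_{\pk}\ge c_\Gamma\,\kappa(n,r)
\]
for every closed loop $\Sy$ whose $\varepsilon$-norm is at most $\Gamma$ times the infimum over all designs.
\end{theorem}

\begin{remark}
The $*$-norm of \cite{abedor} replaces the trace of $CP_\alpha C^\top$ by its largest eigenvalue. Our plants have at most four regulated outputs, so $\|\Sy\|_*\le\|\Sy\|_\varepsilon\le2\|\Sy\|_*$. Theorem~\ref{thm-approx} with $\Gamma=2$ therefore covers the designs that minimize the $*$-norm over the same classes.
\end{remark}

\section{Comparison with Known Results}

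Two estimates are available by standard arguments. First, the restriction $\alpha>\rho^2(A)$ gives $\|\Sy\|_\varepsilon\ge|g_0|/\sqrt{1-\rho^2(A)}$. A fast mode in parallel with a weak slow one thus has a ratio of at least about $(1-r^2)^{-1/2}$. This already makes the ratio unbounded, in agreement with \cite{venkatesh}, and we claim no novelty for that observation.

Second, pointwise majorization by a Blaschke product \cite{walsh} bounds the $\varepsilon$-norm by $O(\sqrt{n/(1-r)})$ times the $\mathcal H_2$-norm. The same rate appears in the Baranov--Zarouf inequality between $\|\cdot\|_1$ and the $\mathcal H_2$-norm, whose asymptotic sharpness was recently proved in \cite{auxemery}.

Neither estimate describes the ratio to the peak-to-peak gain in general. As $r\to1$, formula \eqref{kappa} gives
\[
\kappa^2(n,r)\sim
\begin{cases}
\dfrac{1}{1-r^2}, & n/\Lambda\to0,\\[1em]
\dfrac{2n}{(1-r)\ln\frac1{1-r}}, & n/\Lambda\to\infty.
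\end{cases}
\]
Hence the first estimate is asymptotically exact precisely when $n=o(\Lambda)$. The second is too large by a factor of order $\sqrt{\min\{n,\Lambda\}}$. Theorems~\ref{thm-K}--\ref{thm-KL} show that the rate $\kappa$ governs the actual performance of the optimal designs as well.

For a concrete instance, consider the state-feedback plant
\begin{gather*}
A=\begin{bmatrix}0&0&0\\0&0.5&0\\0&1&0.9999\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad
B_w=\begin{bmatrix}1\\0.5\\0\end{bmatrix},\\
C=\begin{bmatrix}1&0&0\\0&0.1&0\\0&0&10^{-5}\\0&0&0\end{bmatrix},\quad
D=\begin{bmatrix}0\\0\\0\\50\end{bmatrix}.
\end{gather*}
Table~\ref{tab} compares the two designs. Its entries follow from the first estimate above and from Lemma~\ref{lem-plant} with $\beta=1.00081$. In particular, \eqref{b1} and \eqref{b2} give $t>0.24$, after which \eqref{b4} applies with $\mu=5\cdot10^{-4}$. The $\varepsilon$-optimal controller improves the certificate and makes the true gain more than forty times worse.

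\begin{table}[t]
\centering
\caption{Proved bounds for the third-order example}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & No feedback & $\varepsilon$-Optimal controller \cite{source}\\
\midrule
$\varepsilon$-norm & $\ge70.7$ & $\le50.03$\\
Peak-to-peak gain & $\le1.2$ & $\ge49.8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For a scalar disturbance or a scalar regulated output, the function $\kappa(n,r)$ gives the worst-case conservatism of the $\varepsilon$-norm at order $n\ge2$. It does so within absolute constants for all $r$, and with the exact constant as $r\to1$. For $n\ge3$, all three $\varepsilon$-optimal designs can asymptotically lose this entire factor in their true gain. These are worst-case statements and do not describe typical plants. The exact constant for a fixed $r\in(0,1)$ and $n\to\infty$ remains open.

\appendix

Throughout, $b(\zeta)\doteq(\zeta-r)/(1-r\zeta)$. Direct calculation gives
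\begin{equation}
\frac{b(\zeta)-1}{b(\zeta)+1}=\tau\,\frac{\zeta-1}{\zeta+1}.
\label{cayley}
\end{equation}
The pole of $b$ lies on the circle with parameter
\[
t_r\doteq\ln r^{-2}=4\artanh(1/\tau),
\]
where $t_r=\infty$ if $r=0$. For $|\lambda|\le r$ and $1<|\zeta|<1/r$, the identity
\[
|\zeta-\bar\lambda|^2-|1-\lambda\zeta|^2=(|\zeta|^2-1)(1-|\lambda|^2)
\]
shows that $|\zeta-\bar\lambda|/|1-\lambda\zeta|$ lies between $1$ and $(|\zeta|-|\lambda|)/(1-|\lambda\zeta|)$, which is at most $b(|\zeta|)$. By \eqref{cayley}, for $|\zeta|=e^{t/2}$ and $0<t<t_r$,
\begin{equation}
0\le\ln\left|\frac{\zeta-\bar\lambda}{1-\lambda\zeta}\right|^2\le4\artanh\Big(\tau\tanh\frac t4\Big).
\label{growth}
\end{equation}

We use two classical facts \cite{duren}. First, if $f$ is an analytic vector function on a disc, then $\ln|f|^2$ is subharmonic. Hence $\mean{\ln|f|^2}{t}$ is convex in $t$ and is at least $\ln|f(0)|^2$. Second, Hardy's inequality states that $\|f-f(0)\|_1\le\pi\mean{|f'|}{0}$ for scalar $f$ analytic on the closed unit disc. Since $b$ maps the unit circle bijectively onto itself, $\mean{|b'|}{0}=1$ and $b^{-1}=\bar b$ there. Therefore
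\begin{equation}
\|b^j-b(0)^j\|_1\le\pi j,\quad \|b^{\pm j}\|_1\le1+\pi j\qquad(j\ge0).
\label{hardy}
\end{equation}

Finally, for fixed $j$,
\begin{equation}
\kappa(n-j,r)/\kappa(n,r)\to1\quad\text{as } r\to1,
\label{shift}
\end{equation}
uniformly in $n>j$. If $n\ge\sqrt\Lambda$, the square of this ratio lies in $[1-j/n,1]$, because $x\coth x$ is increasing. If $n<\sqrt\Lambda$, both hyperbolic cotangents tend to one.

\subsection{Proof of Theorem \ref{thm-upper}}

\begin{proof}
Put $\gamma_2^2=\sum_k|g_k|^2$ and $\gamma_\infty=\max_{|\zeta|=1}|G(\zeta)|$. We first check that
\begin{equation}
\gamma_2^2\le\mathcal N(\Sy)^2,\qquad\gamma_\infty^2\le2\,\mathcal N(\Sy)^2.
\label{gammas}
\end{equation}
Clearly $\gamma_2\le\gamma_\infty\le\|\Sy\|_1$. Each row satisfies $\sum_k|e_i^\top g_k|\le\|\Sy\|_{\pk}$, so it contributes at most $\|\Sy\|_{\pk}^2$ to $\gamma_2^2$ and to $\gamma_\infty^2$. For a column, averaging over the inputs $w_k=\pm e_j$ with independent signs gives $\sum_k|g_ke_j|^2\le\|\Sy\|^2_{\pk}$. The inputs $e_j\cos k\theta$ and $e_j\sin k\theta$ give $|G(e^{i\theta})e_j|^2\le2\|\Sy\|_{\pk}^2$. Summing over the rows or the columns proves \eqref{gammas}.

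Fix $a\in(0,1]$, put $\Psi=\ln(1+a\tau)$, and define $t\in(0,t_r)$ by
\[
\tau\tanh\frac t4=\tanh\frac{\Psi}{4n}.
\]
Then $\alpha=e^{-t}$ is admissible. Convexity of $\artanh$ gives $\Psi\ge n\tau t$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, padded with zeros if necessary, and put
\[
\Theta(\zeta)=\prod_{i=1}^n\frac{\zeta-\bar\lambda_i}{1-\lambda_i\zeta},\qquad W=G/\Theta .
\]
The function $W$ is a matrix polynomial of degree less than $n$ divided by $\prod_i(\zeta-\bar\lambda_i)$. It is therefore analytic for $|\zeta|\ge1$, including infinity, and $|W|=|G|$ on the unit circle. It follows that $|W|\le\gamma_\infty$ for $|\zeta|\ge1$ and that $\mean{|W|^2}{t}\le\gamma_2^2$.

On the circle $|\zeta|=e^{t/2}$, the function $\psi=\ln|\Theta|^2$ satisfies $0\le\psi\le\Psi$ by \eqref{growth}. Jensen's formula gives $\mean{\psi}{t}=nt\le\Psi/\tau$. Thus the mean of $\psi$ is much smaller than its upper bound, which is the source of the logarithm in \eqref{kappa}. By convexity, $e^\psi-1\le\psi(e^\Psi-1)/\Psi$, and so
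\begin{align*}
\mean{|G|^2}{t}&=\mean{|W|^2}{t}+\mean{|W|^2(e^\psi-1)}{t}\\
&\le\gamma_2^2+\gamma_\infty^2\frac{e^\Psi-1}{\tau}\le(1+2a)\,\mathcal N(\Sy)^2 .
\end{align*}
With $y=\tanh(t/4)<1$ we have $\frac1{1-\alpha}=\frac{(1+y)^2}{4y}\le\frac1{4y}+\frac34$. Hence
\[
\|\Sy\|_\varepsilon^2\le(1+2a)\Big(\frac\tau4\coth\frac{\ln(1+a\tau)}{4n}+\frac34\Big)\mathcal N(\Sy)^2 .
\]

Take $a=1$. Since $\kappa^2\ge n\tau/\Lambda\ge1/\ln2$, the right-hand side is at most $5\kappa^2\mathcal N(\Sy)^2$. For $\Lambda\ge2$ we may also take $a=1/\Lambda$, which gives $\ln(1+a\tau)\ge\Lambda-\ln\Lambda$. As $x\coth x$ is increasing and $\kappa^2\ge\tau/4$, the theorem then holds with
\[
c(r)^2=\min\Big\{5,\ \Big(1+\frac2\Lambda\Big)\Big(\frac{\Lambda}{\Lambda-\ln\Lambda}+\frac3\tau\Big)\Big\},
\]
and this tends to one as $r\to1$.
\end{proof}

\subsection{Lemma 1}

Let $r\in(0,1)$ and $m\ge1$. A \emph{tail of degree $m$} is a function $H=p/q$, where $q(\zeta)=(1-r\zeta)^m$ and $p$ is a real polynomial of degree at most $m$ with $p(0)=0$ and $p(1/r)\ne0$. It has a minimal realization
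\begin{equation}
H(\zeta)=\zeta\,C_v(I-\zeta A_v)^{-1}B_v
\label{real}
\end{equation}
of order $m$, in which $r$ is the only eigenvalue of $A_v$. Put
\begin{gather*}
s\doteq\tanh\frac\Lambda{4m},\qquad t_0\doteq\frac1{\kappa^2(m,r)}=\frac{4s}\tau,\\
\Phi(t)\doteq\mean{\ln\big(|q|^2+t_0|p|^2\big)}{t}.
\end{gather*}
Up to normalization, $\Phi$ is the Ahlfors--Shimizu characteristic of $\sqrt{t_0}H$. It is convex. Since $\mean{\ln|q|^2}{t}$ is nonnegative and vanishes for $t<t_r$,
\begin{equation}
\Phi(t)\ge\mean{\ln(1+t_0|H|^2)}{t},
\label{Phi}
\end{equation}
with equality for $t<t_r$.

\begin{lemma}
\label{lem-tail}
Fix $\delta\in(0,\frac1{10}]$ and $R\ge1$. If $\tau$ is large enough in terms of $\delta$ and $R$, then for every $m\ge1$ there is a tail $H$ of degree $m$ with $\|H\|_1\le\delta$ and the following property. If $t_r>(1+9\delta)t_0$, then
\[
\Phi(t)\ge Rt\quad\text{for all } t\ge(1+6\delta)t_0 .
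\]
\end{lemma}

\begin{proof}
All asymptotic statements refer to $\tau\to\infty$. They are uniform in $m$ and may depend on $\delta$.

It suffices to construct $H$ with $\|H\|_1\le\delta$ and, when $t_r>(1+9\delta)t_0$, a point $t_*\in[t_0,(1+6\delta)t_0]$ with $\Phi(t_*)/t_0\to\infty$. Indeed, $0\le\Phi(0)\le t_0$ by \eqref{Phi}, so convexity gives $\Phi(t)\ge(t/t_*)(\Phi(t_*)-t_0)$ for $t\ge t_*$.

\emph{Case 1: $m\le\tau^\delta$.} Take
\[
H=\frac{\delta}{\pi m}\big(b^m-b(0)^m\big).
\]
This is a tail of degree $m$, and $\|H\|_1\le\delta$ by \eqref{hardy}. Suppose that $t_r>(1+9\delta)t_0$. Since $t_r=(4/\tau)(1+O(\tau^{-2}))$, this implies $(1+8\delta)s\le1$ for large $\tau$.

Let $t_*=(1+6\delta)t_0$, and consider the arc $\zeta=e^{t_*/2+i\theta}$ with $|\theta|\le\delta^2/\tau$. Denote the value of \eqref{cayley} by $\sigma+i\omega$, so that
\[
\sigma+i\omega=\tau\,\frac{\sinh(t_*/2)+i\sin\theta}{\cosh(t_*/2)+\cos\theta}.
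\]
Then $\sigma=(1+6\delta)s\,(1+O(\tau^{-2}))$ and $\omega=\frac{\tau\theta}2(1+O(\tau^{-2}))$. For large $\tau$ we get
\[
(1+5\delta)s\le\sigma\le1-\delta,\qquad|\omega|\le\delta^2 .
\]
We use the inequality $\ln(1+\lambda x)\ge\lambda\ln(1+x)$, valid for $\lambda\in[0,1]$ and $x\ge0$, and then the convexity of $\artanh$:
\begin{align*}
\ln|b|^2&=\ln\Big(1+\frac{4\sigma}{(1-\sigma)^2+\omega^2}\Big)\ge\frac{4\artanh\sigma}{1+\delta^2}\\
&\ge\frac{1+5\delta}{1+\delta^2}\cdot\frac\Lambda m\ge(1+4\delta)\frac\Lambda m .
\end{align*}
Thus $|b|^{2m}\ge\tau^{1+4\delta}$ on the arc. As $m\le\tau^\delta$ and $|b(0)|<1$, we obtain $|H|^2\ge\tau^{1+\delta}$ there for large $\tau$. Now \eqref{Phi} and $s\le1$ give
\[
\Phi(t_*)\ge\frac{\delta^2}{\pi\tau}\ln(1+4s\tau^\delta)\ge\frac{\delta^2t_0}{4\pi}\ln(1+4\tau^\delta),
\]
as required.

\emph{Case 2: $m>\tau^\delta$.} The factor $1/m$ used above is now too costly. We instead approximate a delayed smooth pulse. In this case $t_0=(1+o(1))\Lambda/(m\tau)$.

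Fix a real, even, nonzero function $\chi\in C^\infty(\mathbb R)$ supported in $[-\delta,\delta]$. Put
\[
T=\lceil(1-\delta/4)m\tau\rceil,\qquad E(e^{i\theta})=\chi(\tau\theta)e^{iT\theta},\quad|\theta|\le\pi .
\]
The Fourier coefficients of $E$ are
\[
E_{T+k}=\frac1{2\pi\tau}\int\chi(x)e^{-ikx/\tau}dx .
\]
They are real, even in $k$, and of size $O\big(\tau^{-1}(1+k^2/\tau^2)^{-1}\big)$. Together with Parseval's identity this gives
\begin{equation}
\|E\|_1=O(1),\qquad\sum_{k\ge T}E_k^2\ge\frac1{4\pi\tau}\int\chi^2(x)\,dx .
\label{pulse}
\end{equation}

Write $b(e^{i\theta})=e^{i\phi}$. By \eqref{cayley}, $\tan(\phi/2)=\tau\tan(\theta/2)$, and so
\[
\tau\theta'(\phi)=\frac1{\cos^2(\phi/2)+\tau^{-2}\sin^2(\phi/2)}\ge1 .
\]
In particular, $\chi(\tau\theta(\phi))$ is supported in $|\phi|\le\delta$. On this interval, each derivative of $\tau\theta(\phi)$ is bounded uniformly in $\tau$, and $\tau\theta'\le1+\delta^2/3$. For large $\tau$ it follows that
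\[
m/2\le T\theta'(\phi)\le(1-\delta/5)m\qquad(|\phi|\le\delta).
\]

Expand $E$ in a Fourier series in $\phi$. On the unit circle, $E=\sum_{j\in\mathbb Z}c_jb^j$, where
\[
c_j=\frac1{2\pi}\int\chi(\tau\theta(\phi))\,e^{i(T\theta(\phi)-j\phi)}d\phi .
\]
These coefficients are real by symmetry. If $j\le0$ or $j\ge m$, the derivative of the phase has modulus at least $\delta(m+|j|)/10$, and its higher derivatives are $O(m)$. Integrating by parts $N=2+\lceil1/\delta\rceil$ times gives $c_j=O((m+|j|)^{-N})$ for these $j$. Define
\[
\tilde H=\sum_{j=1}^{m-1}c_jb^j+m^{-N}b^m .
\]
By \eqref{hardy}, $\|E-\tilde H\|_1=O(m^{2-N})=O(1/\tau)$.

In view of \eqref{pulse}, there are constants $a_1,a_2>0$, depending only on $\delta$, such that $H=a_1(\tilde H-\tilde H(0))$ satisfies
\[
\|H\|_1\le\delta,\qquad\sum_{k\ge T}H_k^2\ge a_2/\tau .
\]
This $H$ is a tail of degree $m$. Let $t_*=(1+\delta/2)t_0$. For large $\tau$ we have $t_*<t_r$ and $Tt_*\ge(1+\delta/5)\Lambda$. Hence
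\[
\mean{|H|^2}{t_*}\ge e^{Tt_*}a_2/\tau\ge a_2\tau^{\delta/5}.
\]

The function $H/b^m$ is analytic for $|\zeta|\ge1$, including infinity, so $|H|\le|b|^m$ there. By \eqref{growth}, on the circle $|\zeta|=e^{t_*/2}$,
\[
t_0|H|^2\le\frac{\Lambda}{m\tau}\,e^{(1+\delta/2+o(1))\Lambda}\le1
\]
for large $\tau$, because $m>\tau^\delta$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, inequality \eqref{Phi} yields $\Phi(t_*)\ge\frac12a_2\tau^{\delta/5}t_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-exact}}

\begin{proof}
The upper bound is Theorem~\ref{thm-upper}. For the lower bound, fix $\delta\in(0,\frac1{10}]$ and take $H$ from Lemma~\ref{lem-tail} with $m=n-\ell$ and $R=\ell$. Let $\Sy$ be a minimal realization of
\[
G=\diag(1+H,1,\dots,1).
\]
It has order at most $m+\ell=n$, spectral radius $r$, and $\|\Sy\|_{\pk}\le1+\delta$. For every admissible $\alpha$ we have $t<t_r$ and, since $H(0)=0$,
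\[
\|\Sy\|^2_{\varepsilon(\alpha)}\ge\big(\ell+\mean{|H|^2}{t}\big)/t .
\]
If $t\le(1+9\delta)t_0$, this is at least $\ell/((1+9\delta)t_0)$. Otherwise $t_r>(1+9\delta)t_0$, and the lemma gives $t_0\mean{|H|^2}{t}\ge\Phi(t)\ge\ell t$. In both cases
\[
\|\Sy\|^2_{\varepsilon(\alpha)}\ge\ell\,\kappa^2(n-\ell,r)/(1+9\delta).
\]
Since $\delta$ is arbitrary, \eqref{shift} proves the first claim.

The second claim follows from the first when $\tau$ exceeds an absolute constant. For smaller $\tau$ we have $\kappa^2=O(n)$. The pure delay $G=\zeta^{n-1}$ belongs to $\mathcal S(n,0)$ and has gain one. Its squared $\varepsilon$-norm is $\inf_\alpha\alpha^{1-n}/(1-\alpha)\ge n$.
\end{proof}

\subsection{Lemma 2}

Let $h\in(0,1)$ and $\delta,M>0$, and let $H$ be a tail of degree $m$ with realization \eqref{real}. The \emph{state-feedback plant} is \eqref{plant}, with state $x=(d,\xi,v)$ of dimension $m+2$. The \emph{output-feedback plant} is obtained by replacing $hw_k$ with $hd_k$ in the equation for $\xi$ and measuring $y_k=x_k+\nu w'_k$. Its disturbance is $(w,w')$, and $\nu>0$ is sufficiently small.

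\begin{lemma}
\label{lem-plant}
(a) Both plants satisfy the assumptions of Section~III and admit an $\varepsilon$-optimal controller. They satisfy $\|\Sy^0\|_1\le1+\delta+\|H\|_1$ and
\begin{equation}
\|\Sy^\star\|_\varepsilon^2\le1+\frac1h+\frac{\delta^2+M^2}{1-h}.
\label{test}
\end{equation}
For state feedback, moreover, $\|\Sy^\star\|^2_\varepsilon\le1/h+\delta^2+M^2$.

(b) Suppose that a closed loop of either plant and an admissible $\alpha=e^{-t}$ satisfy $\|\Sy\|^2_{\varepsilon(\alpha)}\le\beta M^2$, where $\beta\ge1$. Let $J$ be the static gain from $w$ to the output $Mu$, and let $0<\mu\le\frac14$. Then
\begin{align}
t&\ge1/(\beta M^2),\label{b1}\\
(\beta-1)t&\ge M^{-2}-t_r&&\text{if } t>t_r,\label{b2}\\
9\beta t&\ge h^2\big(1-e^{-\Phi(t)}\big)&&\text{if } t\le1,\ M^2t_0\le1,\label{b3}\\
|J|&\ge\big(1-\mu\sqrt{32\beta}\big)M&&\text{if } t\ge t_r/(2\mu).\label{b4}
\end{align}
\end{lemma}

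\begin{proof}
Put $F(\zeta)=h/(1-(1-h)\zeta)$. Its coefficients are positive and sum to one. For any state-feedback controller,
\begin{equation}
G=\big(1,\ \delta F,\ H(F+U),\ MU\big)^\top,
\label{loop}
\end{equation}
where $U$ is the generating function of $u_1,u_2,\dots$ after a unit impulse $w_0=1$. For output feedback, strict properness forces $u_1=0$. The column of $G$ that corresponds to $w$ is then \eqref{loop} with its last three entries multiplied by $\zeta$, where $U$ now generates $u_2,u_3,\dots$

(a) The matrix $A$ is stable. The plant is observable from $z$, since $z$ contains $d$ and $\delta\xi$, and $(C_v,A_v)$ is observable. In the output-feedback plant, consider a left eigenvector of $A$ orthogonal to $B_1$, so that its $d$-component is zero. The $d$-column of $A$ shows that its $\xi$-component is zero. The $\xi$-column then shows that its $v$-component is orthogonal to $B_v$, which contradicts the controllability of $(A_v,B_v)$. So $(A,B_1)$ is controllable. The conditions on the feedthrough matrices are immediate. Setting $U=0$ in \eqref{loop} gives the bound on $\|\Sy^0\|_1$.

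Choose $K_v$ so that $A_v+B_vK_v$ is nilpotent, and apply $u=Kx\doteq-\xi+K_vv$. Then $U=-F$, and $\alpha=1-h$ is admissible. For this $\alpha$ we have $\mean{|F|^2}{t}=h$, which gives the value $1/h+\delta^2+M^2$.

For output feedback, apply $u=K\hat x$ with $\hat x_{k+1}=Ay_k+B_2u_k$. This is the observer with gain $L=-A$, whose error matrix is zero. When $\nu=0$ it reproduces $\xi$ and $v$ exactly. The squared $\varepsilon(1-h)$-norm is therefore $1/h+(\delta^2+M^2)/(1-h)+O(\nu^2)$, which proves \eqref{test}.

The uncontrollable eigenvalues are $0$ and $1-h$. Hence $\alpha$ is admissible for some controller exactly when $(1-h)^2<\alpha<1$. On this interval the least squared $\varepsilon(\alpha)$-norm is attained by the Riccati controller. It is continuous in $\alpha$, because stabilizing Riccati solutions depend continuously on the data \cite{lancaster}. It is also at least $(1+\delta^2\mean{|F|^2}{t})/(1-\alpha)$, which tends to infinity at both ends of the interval. So its minimum is attained.

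(b) Since $\alpha$ is admissible, the functions $F$, $U$ and $H(F+U)$ are analytic on the disc $|\zeta|\le e^{t/2}$. For both plants, \eqref{eps} and \eqref{loop} give
\begin{equation}
1+\mean{|H(F+U)|^2+M^2|U|^2}{t}\le\beta M^2(1-\alpha).
\label{budget}
\end{equation}
The first term alone gives \eqref{b1}.

If $t>t_r$, the disc contains the pole $1/r$ of $H$. Hence
\begin{equation}
U(1/r)=-F(1/r)\le-1 .
\label{interp}
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\mean{|U|^2}{t}\ge1-\alpha/r^2=1-e^{-(t-t_r)}\ge1-\alpha-t_r .
\]
Substituting this into \eqref{budget} gives \eqref{b2}.

If $t\le1$, then $|F|\ge h/3$ on the disc. Since $1/F$ is a polynomial, both $Y=1+U/F$ and $HY$ are analytic there. As $p(1/r)\ne0$, so is $Y/q$. Jensen's inequality and the subharmonicity of $\ln|Y/q|^2$ give
\begin{align*}
\mean{|Y|^2+t_0|HY|^2}{t}&=\mean{|Y/q|^2\big(|q|^2+t_0|p|^2\big)}{t}\\
&\ge Y(0)^2e^{\Phi(t)} .
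\end{align*}
Consequently,
\begin{align*}
\mean{|Y-1|^2+t_0|HY|^2}{t}&\ge Y(0)^2e^{\Phi(t)}-2Y(0)+1\\
&\ge1-e^{-\Phi(t)} .
\end{align*}
We have $F+U=FY$ and $U=F(Y-1)$. When $M^2t_0\le1$, the mean in \eqref{budget} is therefore at least $\frac19h^2M^2(1-e^{-\Phi(t)})$. This proves \eqref{b3}.

Finally, let $t\ge t_r/(2\mu)$. Then \eqref{interp} holds. Convexity of the exponential gives $r^{-k}-1\le e^{\mu kt}-1\le4\mu e^{kt/4}$. By the Cauchy--Schwarz inequality and \eqref{budget},
\begin{align*}
|U(1/r)-U(1)|^2&\le\mean{|U|^2}{t}\sum_{k\ge0}\alpha^k(r^{-k}-1)^2\\
&\le\beta(1-\alpha)\frac{16\mu^2}{1-\sqrt\alpha}\le32\beta\mu^2 .
\end{align*}
Since $J=MU(1)$, inequality \eqref{b4} follows.
\end{proof}

\subsection{Proof of Theorems \ref{thm-K}, \ref{thm-L} and \ref{thm-KL}}

\begin{proof}
Fix $\delta\in(0,\frac1{10}]$ and put
\begin{gather*}
m=n-2,\qquad h=\delta^2,\qquad\beta=1+2h,\\
R=\frac{20\beta}{h^2},\qquad M^2=\frac1{(1+11\delta)t_0}.
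\end{gather*}
Take $H$ from Lemma~\ref{lem-tail} and consider either plant of Lemma~\ref{lem-plant}. It has order $n$ and $\|\Sy^0\|_1\le1+2\delta$. For large $\tau$ its spectral radius is $r$.

Since $t_0\le4/\tau$, we have $M\to\infty$ uniformly in $n$. Hence \eqref{test} gives $\|\Sy^\star\|^2_\varepsilon<\beta M^2$ for large $\tau$. Lemma~\ref{lem-plant}(b) thus applies to every $\varepsilon$-optimal loop, with a suitable $t$. By \eqref{b1},
\[
t\ge\frac{1+11\delta}{1+2\delta^2}\,t_0\ge(1+10\delta)t_0 .
\]
We claim that $t\ge t_r/(2\delta)$.

Suppose first that $t_r\le(1+9\delta)t_0$. Then $t>t_r$, and \eqref{b2} gives $2\delta^2t\ge2\delta t_0$. Hence $t\ge t_0/\delta\ge t_r/(2\delta)$.

Suppose next that $t_r>(1+9\delta)t_0$. Then $\Phi(t)\ge Rt$ by Lemma~\ref{lem-tail}. If $t\le1/R$, inequality \eqref{b3} would give
\[
9\beta t\ge h^2(1-e^{-Rt})\ge h^2Rt/2=10\beta t,
\]
which is impossible. So $t>1/R$, and $1/R\ge t_r/(2\delta)$ for large $\tau$. The claim is proved.

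A constant unit disturbance $w$ drives the output $Mu$ to $J$. Therefore \eqref{b4} with $\mu=\delta$ gives
\[
\|\Sy^\star\|_{\pk}\ge|J|\ge(1-6\delta)M=\frac{1-6\delta}{\sqrt{1+11\delta}}\,\kappa(n-2,r).
\]
Taking $\delta$ small and using \eqref{shift} proves Theorems~\ref{thm-K} and~\ref{thm-KL}.

For Theorem~\ref{thm-L}, let $(A,B,B_w,C,D)$ be the state-feedback plant. In the filtering problem, replace the data $(A,B,C,D,C_z)$ by $(A^\top,C^\top,B^\top,D^\top,B_w^\top)$. The filtering assumptions hold, and the error system with gain $L$ is the transpose of the loop with $K=L^\top$. Transposition preserves the admissible $\alpha$, the $\varepsilon(\alpha)$-norms and $\|\cdot\|_1$, and it leaves $J$ as an entry of the static gain. The optimum for state feedback is attained by a static gain, so the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm-approx}}

\begin{proof}
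We treat the two control problems. All lower bounds below come from entries of the static gain, so the filtering case follows by transposition.

\emph{Large $\tau$.} Use the preceding construction with $m=n-2$, $\delta=\frac1{10}$, $h=\delta^2$ and
\[
\beta=2\Gamma^2,\quad\mu=\frac1{16\Gamma},\quad R=\frac{20\beta}{h^2},\quad M^2=\frac{\mu}{\beta t_0}.
\]
For $\tau$ large in terms of $\Gamma$, inequality \eqref{test} gives $\|\Sy^\star\|_\varepsilon^2<2M^2$. So Lemma~\ref{lem-plant}(b) applies to every loop in the statement, and \eqref{b1} gives $t\ge t_0/\mu\ge16t_0$.

If $t_r\le(1+9\delta)t_0$, this implies $t\ge t_r/(2\mu)$. Otherwise Lemma~\ref{lem-tail} and \eqref{b3} give $t>1/R\ge t_r/(2\mu)$, as before. In both cases \eqref{b4} yields
\[
\|\Sy\|_{\pk}\ge\frac M2=\frac{\kappa(n-2,r)}{2\sqrt{32\Gamma^3}},
\]
which suffices by \eqref{shift}.

\emph{Bounded $\tau$.} Now $\kappa^2(n,r)\le C_\Gamma n$ for a constant $C_\Gamma$. Use the same two plants with
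\[
h=\delta=1,\quad H=\zeta^m,\quad\beta=11\Gamma^2,\quad M^2=\frac m{4\beta},
\]
where $m=n-2$ and $H$ is realized by a shift register. Then $A$ is nilpotent, $F=1$ and $\|\Sy^0\|_1\le3$. The assumptions of Section~III and formula \eqref{loop} are verified as in Lemma~\ref{lem-plant}. The output $d$ gives $\|\Sy\|_{\pk}\ge1$ for every controller. We may therefore assume that $m$ is large in terms of $\Gamma$, and in particular that $M\ge1$.

At $\alpha=\frac12$, the explicit controllers in the proof of Lemma~\ref{lem-plant}(a) have squared $\varepsilon(\alpha)$-norm at most $6+4M^2+O(\nu^2)<11M^2$. Every loop in the statement thus satisfies \eqref{budget} for some admissible $\alpha$. This gives
\[
\mean{|1+U|^2}{t}\le\frac m4(1-\alpha)e^{-mt},\qquad\mean{|U|^2}{t}\le\beta t .
\]
The first bound is at most $\frac14mte^{-mt}\le\frac14$. By the triangle inequality $\mean{|U|^2}{t}\ge\frac14$, and so $t\ge1/(4\beta)$. By the Cauchy--Schwarz inequality,
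\[
|1+U(1)|^2\le\frac{\mean{|1+U|^2}{t}}{1-\alpha}\le\frac m4e^{-m/(4\beta)}\le\frac14
\]
for large $m$. Hence $\|\Sy\|_{\pk}\ge M/2=\sqrt{m/(16\beta)}$. Since $m\ge n/3$, the theorem follows.
\end{proof}

\end{document}
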